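# A Quadratic Threshold for Efficiency Gains from a Balanced Auxiliary Bit in Gaussian Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Requiring a predictor to be independent of an auxiliary label is a common way to remove shortcuts, and it is thought to improve sample efficiency even when there is no shortcut. We ask how large this improvement can be when the constraint must be estimated. We study logistic regression with $d$-dimensional Gaussian inputs, unit-norm weights, $n\gg d$ main labels, and $N\ge n$ balanced binary auxiliary labels. The constraint may come from any distribution-free independence test computed from the inputs and auxiliary labels. If $N\ll d^2$, then for every such auxiliary label the constraint changes the excess risk only by a factor $1+o(1)$, except with probability about the level of the test. The threshold is sharp. For $d^2\ll N\le e^d$ we construct labels for which an MMD constraint divides the excess risk by $\exp(\Omega(N/d^2))$. For $N\le\exp(cd^{1/3})$, this exponent is optimal up to a factor $\log N$.

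## 1 INTRODUCTION

Training data often come with labels for factors that a classifier should ignore, such as the background of an image. Makar et al. (2022) use such an auxiliary label $V$ to constrain the maximum mean discrepancy (MMD) between the predictor's scores in the two groups that $V$ defines. Besides robustness, they identify a second benefit, which they call a "free lunch". When $V$ is independent of the main label, the optimal predictor satisfies the constraint, so the hypothesis class shrinks without bias. For linear predictors, they give a Rademacher bound from which one input direction is removed.

That analysis leaves room in both directions. It uses only the difference between the group means, although full independence can rule out every wrong direction. It also constrains the population MMD, although a learner has only a sample.

We determine how far the efficiency gain can be pushed for Gaussian inputs once both points are taken into account. The answer changes when the number $N$ of auxiliary labels reaches the square of the dimension. Our main lower bound is not a worst-case statement, which would be trivial because $V$ could be pure noise. It holds separately for every balanced binary auxiliary label, including labels whose population constraint leaves only the optimal weight vector and its negative.

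In the model of Section 2, our contributions are as follows. (1) For $d\ll n\le N\ll d^2$, we show that every valid independence constraint built from inputs and auxiliary labels returns essentially the unconstrained solution. (2) We construct labels for which an MMD constraint gains a factor $\exp(\Omega(N/d^2))$ when $d^2\ll N\le e^d$. The usual RBF-kernel constraint achieves such a gain down to excess risk $(d\log N/N)^2$. (3) We show that no label and no valid constraint gains more than $\exp(O((N/d^2)\log N))$ when $d^2\le N\le\exp(cd^{1/3})$.

## 2 PRELIMINARIES

**Setup.** We predict $Y\in\{0,1\}$ from $X\in\mathbb R^d$, $d\ge2$, by $\sigma(w^\top X)$. Here $\sigma$ is the sigmoid and $w$ lies on the unit sphere $\mathbb S$. We fix the norm because independence of $w^\top X$ and $V$ says nothing about the scale of $w$.

The auxiliary label $V$ takes values in $\{-1,1\}$. We observe an i.i.d. auxiliary sample $\mathcal A=\{(x_i,v_i)\}_{i=1}^N$, together with main labels for the first $n\le N$ examples. The usual setting has $N=n$. We write $R$ for the logistic risk, $\hat R$ for its empirical version, and $\hat w$ for a minimizer of $\hat R$ on $\mathbb S$.

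**Assumptions.** The data distribution $P^\circ$ satisfies, for an unknown $u\in\mathbb S$ and $S:=u^\top X$,
$$X\sim\mathcal N(0,I_d),\qquad P^\circ(Y=1\mid X,V)=\sigma(S),\qquad V\text{ is uniform and independent of }S.\tag{1}$$
We call any such $V$ *admissible*. Its dependence on $X$ is otherwise arbitrary, and it may be a deterministic function of $X$.

This is the unconfounded distribution of Makar et al. (2022) with sufficient statistic $X^*=S$, since it factors as $P(Y)P(V)P(S\mid Y)P(X\mid S,V)$. A general nonsingular covariance reduces to (1) by whitening if scores are normalized to unit variance. Thus the features tied to $V$ may have arbitrarily large variance.

Let $\mu=\mathbb E\sigma'(S)$. We have $\mathbb E[YX]=\mu u$, and $w^\top X$ has the same law for all $w\in\mathbb S$. The excess risk is therefore
$$\mathcal E(w):=R(w)-R(u)=\tfrac{\mu}{2}|w-u|^2 .\tag{2}$$

### 2.1 The Population Constraint

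For a class $\Omega$ of continuous functions $\omega:\mathbb R\to[-1,1]$, define
$$\mathrm{MMD}(w)=\sup_{\omega\in\Omega}\Big(\mathbb E[\omega(w^\top X)\mid V=1]-\mathbb E[\omega(w^\top X)\mid V=-1]\Big).$$
One example of $\Omega$ is the unit ball of the RBF kernel's reproducing kernel Hilbert space.

**Proposition 1.** *(i) There is an admissible label with $\mathbb E[X\mid V=1]=\mathbb E[X\mid V=-1]$ for which $\pm u$ are the only unit vectors whose scores are independent of $V$.*

*(ii) For every admissible label, every $\Omega$ and every $\tau>0$, the set $\{w\in\mathbb R^d:\mathrm{MMD}(w)\le\tau\}$ contains a subspace through $u$ of codimension at most $4/\tau^2$.*

Proofs are deferred to the appendix.

By part (i), an exact population constraint can solve the learning problem up to sign, even when the mean difference is zero. By part (ii), this power requires a small tolerance. The rest of the paper determines what it costs in samples.

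## 3 APPROACH

**Valid constraints.** The efficiency argument requires that the constraint keep the optimal predictor. We take the finite-sample version of this requirement as our definition.

**Definition 1.** A *constraint* is a measurable, possibly randomized rule that maps $\mathcal A$ to a closed set $\mathcal C\subseteq\mathbb S$. It is *$\alpha$-valid* if
$$Q^N(w\in\mathcal C)\ge1-\alpha$$
for every $w\in\mathbb S$ and every law $Q$ of $(X,V)$, Gaussian or not, under which $V$ is uniform and independent of $w^\top X$.

We write $\hat w_{\mathcal C}$ for a minimizer of $\hat R$ on $\mathcal C$, and set $\hat w_{\mathcal C}=\hat w$ if $\mathcal C$ is empty.

The main example is
$$\mathcal C_{\Omega,\tau}=\{w\in\mathbb S:\widehat{\mathrm{MMD}}(w)\le\tau\},$$
where $\widehat{\mathrm{MMD}}$ uses sample averages within groups, and an empty average is zero. For the RBF kernel, $\widehat{\mathrm{MMD}}^2$ is the usual V-statistic (Gretton et al., 2012), and $\tau$ of order $N^{-1/2}$ gives validity (Appendix D). Inverting a permutation test for any measure of dependence also gives a valid constraint. Definition 1 even allows rules designed with knowledge of $u$ and of how $V$ depends on $X$.

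**Weighting to create invariant directions.** Our lower bounds reweight the data so that a wrong predictor becomes invariant. Let $P$ be the law of $(X,V)$ under $P^\circ$. For a unit vector $e\perp u$, put $q_e=\mathbb E[V\mid S,e^\top X]$ and
$$\frac{dQ_e}{dP}=\frac{1-Vq_e}{1-\mathbb E q_e^2}.\tag{3}$$
Since $V(1-Vq_e)=V-q_e$, under $Q_e$ the label is uniform and independent of $(S,e^\top X)$. A valid constraint must therefore keep each unit vector in $\mathrm{span}(u,e)$ with $Q_e$-probability at least $1-\alpha$.

When $N\ll d^2$, we show that a suitable mixture of the laws $Q_e^N$ is close to $P^N$. It follows that under $P$ the set $\mathcal C$ contains a fraction $\exp(-O(N/d))$ of the predictors near $u$. By Gaussian concentration, a set of that size nearly contains $\hat w$.

## 4 THEORY

Throughout, $\delta\in(0,1/2)$ is arbitrary, and $K$ is a sufficiently large constant depending only on $\delta$.

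### 4.1 No gain below the threshold

**Proposition 2.** *Let $Kd\le n\le N\le d^2/K$. For every admissible label and every $\alpha$-valid constraint, the following holds with probability at least $1-\alpha-\delta$. The set $\mathcal C$ is nonempty, $d/(Kn)\le\mathcal E(\hat w)\le Kd/n$, and every $w\in\mathbb S$ with $\hat R(w)\le\hat R(\hat w_{\mathcal C})$ satisfies*
$$|w-\hat w|^2\le K\Big(\frac N{d^2}+\sqrt{\frac dn}\Big)\,|\hat w-u|^2 .$$
*In particular,*
$$\frac{\mathcal E(\hat w_{\mathcal C})}{\mathcal E(\hat w)}=1+O_\delta\Big(\frac{\sqrt N}{d}+\Big(\frac dn\Big)^{1/4}\Big).$$

For $d\ll n\le N\ll d^2$, the constraint does not improve even the leading constant. This applies to the label of Proposition 1(i). There the population constraint gives zero excess risk once the sign is known, while the estimated constraint gives no gain.

Proposition 2 also covers a minimizer $w$ of the penalized objective $\hat R+\lambda\widehat{\mathrm{MMD}}^2$ whenever $\widehat{\mathrm{MMD}}(w)\ge\tau$ for a valid tolerance $\tau$. Such a minimizer has no larger empirical risk than any point of $\mathcal C_{\Omega,\tau}$.

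For unrestricted learners, a bound at a single distribution is impossible, because a learner could always output $u$. A local version still holds. It covers conditional penalties and arbitrary penalty weights.

**Proposition 3.** *Let $8\le d\le n\le N$. For every admissible label and every estimator $\tilde w$, there are a law $Q$ of $(X,Y,V)$ and a vector $w\in\mathbb S$ with the following properties. Under $Q$, the label $V$ is uniform and independent of $w^\top X$, and $Q(Y=1\mid X,V)=\sigma(w^\top X)$. Moreover, $\mathrm{KL}(Q\|P^\circ)\le8/d+d/n$, and on data from $Q$,*
$$|\tilde w-w|^2\ge\frac dn\exp\Big(-C\Big(1+\frac N{d^2}\Big)\Big)$$
*with probability at least $1/2$. Here $C$ is absolute.*

### 4.2 Exponential gains above the threshold

**Proposition 4.** *Let $Kd\le n\le N$ and $Kd^2\le N\le e^d$.*

*(i) There are an admissible label, a finite class $\Omega$ and a tolerance $\tau$ such that $\mathcal C=\mathcal C_{\Omega,\tau}$ is $\delta$-valid and, with probability at least $1-\delta$,*
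$$\mathcal E(\hat w_{\mathcal C})\le K\,\frac dn\,\exp\Big(-\frac{N}{Kd^2}\Big).$$

*(ii) The same holds, for a possibly different label, with $\Omega$ the unit ball of a single RBF kernel, after adding $K(d\log N/N)^2$ to the bound.*

*The label depends on $(u,d,n,N,\delta)$. The class $\Omega$ and the tolerance $\tau$ do not depend on $u$.*

The threshold in Proposition 2 is thus sharp up to constants. With $N=n\ge Cd^2\log n$, part (ii) improves the excess risk from $d/n$ to $(d\log n/n)^2$.

The label is built from two factors. The first depends on the length of $X-Su$ and detects an error in any direction with strength $d^{-1/2}$. The second oscillates in $S$ at $L$ geometrically spaced frequencies, each with amplitude $L^{-1/2}$. Each frequency detects errors of one size. The signal $(Ld)^{-1/2}$ exceeds the uniform sampling error $\sqrt{d/N}$ as long as $L\lesssim N/d^2$.

### 4.3 Bounding the largest possible gain

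**Proposition 5.** *Let $Kd\le n\le N$ and $d^2\le N\le\exp(d^{1/3}/K)$. For every admissible label and every $\alpha$-valid constraint, with probability at least $1-\alpha-\delta$,*
$$\mathcal E(\hat w_{\mathcal C})\ge\exp\Big(-K\,\frac{N}{d^2}\,\log N\Big).$$

A binary label has unit variance to divide among all scales. Among the first $O(N/d^2)$ well-separated scales, one receives too little to be useful. We apply the weighting argument at that scale.

## 5 CONNECTIONS TO EXISTING WORK

**Shortcut removal.** The closest work is Makar et al. (2022). Their Propositions 3–5 concern the class defined by the population MMD, and our results do not contradict them. Veitch et al. (2021), Puli et al. (2022) and Makar and D'Amour (2022) study which independence criteria yield robust predictors. Zheng and Makar (2022) extend the approach to several auxiliary labels. We are not aware of an earlier lower bound on the efficiency gain that holds for each auxiliary label, or of an example with exponential gain.

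**Limits of invariant learning.** Wald et al. (2023) show that interpolation can rule out invariance, whereas our obstruction occurs with $n\gg d$. Gu et al. (2025) establish computational barriers. Zhou et al. (2026) give local minimax rates for invariant subspaces in terms of an assumed separation between environments. We assume no separation, and instead bound what any balanced binary label can supply. Kostin et al. (2026) characterize when known candidate invariant feature sets help supervised domain adaptation. Sharoni and Sabato (2023) prove worst-case limits for a different use of training-only information, privileged ERM.

**Techniques.** Inverting invariance tests follows Peters et al. (2016). The weights in (3) are the overlap weights of Li et al. (2018), used here to construct alternatives. We combine them with the second-moment method (Ingster and Suslina, 2003), a Hermite correlation bound similar to that of Diakonikolas et al. (2017), and the transportation approach to concentration (Marton, 1996; Talagrand, 1996). The uninformativeness of most projections is classical (Diaconis and Freedman, 1984). Our clipping estimate uses hypercontractivity in the spirit of Klartag and Regev (2011). The oscillating factor in Proposition 4 is a complex Riesz product, as in Salem and Zygmund (1947).

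## 6 DISCUSSION

In model (1), estimating $u$ takes order $d$ main labels, but a valid independence constraint improves that estimate only after order $d^2$ auxiliary labels. Beyond this point the improvement can be exponential. The complexity of the population-constrained class reveals neither the threshold nor the rate.

**Limitations.** We treat linear predictors of known norm, Gaussian inputs, one balanced binary label, and training data without a shortcut. Some assumption on the inputs is needed: if $V$ doubles the scale of all coordinates orthogonal to $u$, the input is not Gaussian and Proposition 1(ii) fails. Constraints that use the main labels, and penalties that push the empirical MMD below every valid tolerance, are covered only by the weaker Proposition 3. The labels in Proposition 4 are designed examples, and we do not address computation. A factor $\log N$ remains between the exponents of Propositions 4 and 5.

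## References

- P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 1984.
- I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *JMLR*, 2012.
- Y. Gu, C. Fang, Y. Xu, Z. Guo, and J. Fan. Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354, 2025.
- Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.
- J. Kostin, K. Jalaldoust, E. Bareinboim, S. Kpotufe, and F. Yang. How useful is causal invariance for domain adaptation in finite-sample settings? arXiv:2606.12680, 2026.
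- F. Li, K. Morgan, and A. Zaslavsky. Balancing covariates via propensity score weighting. *JASA*, 2018.
- M. Makar and A. D'Amour. Fairness and robustness in anti-causal prediction. arXiv:2209.09423, 2022.
- M. Makar, B. Packer, D. Moldovan, D. Blalock, Y. Halpern, and A. D'Amour. Causally motivated shortcut removal using auxiliary labels. *AISTATS*, 2022. arXiv:2105.06422.
- K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.*, 1996.
- E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.
- J. Peters, P. Bühlmann, and N. Meinshausen. Causal inference by using invariant prediction. *JRSS B*, 2016.
- A. Puli, L. Zhang, E. Oermann, and R. Ranganath. Out-of-distribution generalization in the presence of nuisance-induced spurious correlations. *ICLR*, 2022.
- R. Salem and A. Zygmund. On lacunary trigonometric series. *PNAS*, 1947.
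- M. Sharoni and S. Sabato. On the capacity limits of privileged ERM. arXiv:2303.02658, 2023.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.
- V. Veitch, A. D'Amour, S. Yadlowsky, and J. Eisenstein. Counterfactual invariance to spurious correlations. arXiv:2106.00545, 2021.
- Y. Wald, G. Yona, U. Shalit, and Y. Carmon. Malign overfitting: interpolation can provably preclude invariance. *ICLR*, 2023. arXiv:2211.15724.
- J. Zheng and M. Makar. Causally motivated multi-shortcut identification and removal. *NeurIPS*, 2022.
- Y. Zhou, B. Li, H.-M. Hu, H. Wang, X. Zhang, and R. Zhang. Is spurious correlation removal always learnable? arXiv:2606.12930, 2026.

---

# APPENDIX

Positive constants $c,C$ depend only on $\delta$, and $K$ is chosen after them. The hypotheses of Propositions 2, 4 and 5 force $d$ and $n/d$ to be large when $K$ is large. Our proofs lose a bounded multiple of $\delta$ in probability, which is removed by rescaling $\delta$.

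We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$. Let $Z=X-Su$ and $q(X)=\mathbb E[V\mid X]$. Admissibility means exactly that $|q|\le1$ and $\mathbb E[q\mid S]=0$. The letters $e,e'$ denote unit vectors in $u^\perp$, and $b_e:=\mathbb E[b\mid S,e^\top Z]$. For a subspace $E\subseteq u^\perp$, codimension is measured in $u^\perp$ and $\gamma_E$ is the standard Gaussian measure on $E$. We put $\gamma=\gamma_{u^\perp}$.

## A PROOFS FOR SECTION 2

**Lemma A1.** *Let $b(X)$ be bounded with $\mathbb E[b\mid S]=0$.*

*(a) For each $\kappa>0$ there is a subspace of codimension at most $\|b\|^2/\kappa$ on which $\|b_e\|^2\le\kappa$.*

*Now let $e,e'$ be independent and uniform on the unit sphere of a subspace $E$ of dimension $k\ge d/2$.*

*(b) $\mathbb E_e\|b_e\|^2\le2\|b\|^2/d$.*

*(c) If $\|b_e\|^2\le\kappa$ on $E$ and $32N\kappa<d$, then $\mathbb E_{e,e'}\exp(4N|\langle b_e,b_{e'}\rangle|)\le(1-32N\kappa/d)^{-1/2}$.*

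*Proof.* For orthonormal $e_1,\dots,e_j$, the functions $b_{e_i}$ are centered and independent given $S$, hence orthogonal. Also $\langle b,b_{e_i}\rangle=\|b_{e_i}\|^2$. Therefore $\sum_i\|b_{e_i}\|^2\le\|b\|^2$. For (a), take the orthogonal complement of a maximal orthonormal family with $\|b_{e_i}\|^2>\kappa$. For (b), average over orthonormal bases of $E$.

For (c), expand $b_e=\sum_{j\ge1}c_j(e,S)H_j(e^\top Z)$ in orthonormal Hermite polynomials. With $\rho=e^\top e'$,
$$\langle b_e,b_{e'}\rangle=\sum_{j\ge1}\rho^j\,\mathbb E[c_j(e,S)c_j(e',S)].$$
The terms with $j\ge2$ total at most $\kappa\rho^2$ in absolute value. The coefficient $c_1(e,S)=e^\top\mathbb E[bZ\mid S]$ is linear in $e$, and $\mathbb E c_1(e,S)^2\le\kappa$. So the first term is $\kappa\rho\tilde\rho$, where $\tilde\rho=(Me)^\top e'$ for a positive semidefinite operator $M$ on $E$ of norm at most one. Thus
$$|\langle b_e,b_{e'}\rangle|\le2\kappa\big(\tfrac34\rho^2+\tfrac14\tilde\rho^2\big).$$
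For $|a|\le1$, the even moments of $a^\top e'$ are at most those of $\mathcal N(0,1/k)$. Hence $\mathbb E\exp(8N\kappa(a^\top e')^2)\le(1-16N\kappa/k)^{-1/2}$. Condition on $e$ and use convexity of the exponential. ∎

**Lemma A2.** *There is a radial function $m:u^\perp\to[-1,1]$ such that $\hat m(x):=\mathbb E[m(Z)\exp(ix\,e^\top Z)]$ is real, vanishes at $0$, is positive on $(0,3/2]$, and is at least $c/\sqrt d$ on $[1/4,3/2]$.*

*Proof.* Let $\nu=(d-1)^{-1/2}$ and $m(z)=\sin\big(\frac{d-1}2\arctan\nu-\frac\nu2|z|^2\big)$. A Gaussian integral gives
$$\mathbb E\big[\exp(i\nu|Z|^2/2)\cos(x\,e^\top Z)\big]=(1-i\nu)^{-(d-1)/2}\exp\Big(-\frac{x^2}{2(1-i\nu)}\Big).$$
Since $m$ is even, it follows that
$$\hat m(x)=(1+\nu^2)^{-(d-1)/4}\exp(-x')\sin(\nu x'),\qquad x'=\frac{x^2}{2(1+\nu^2)}.$$
The first factor is at least $\exp(-1/4)$, and $\nu x'\le9/8$ for $|x|\le3/2$. The claims follow. ∎

*Proof of Proposition 1.* For (i), take $q=m(Z)$. This is admissible, and $\mathbb E[VX]=0$ by symmetry. For $w=u\cos\theta+e\sin\theta$ with $\sin\theta>0$,
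$$\mathbb E[V\cos(w^\top X)]=\exp(-\tfrac12\cos^2\theta)\,\hat m(\sin\theta)>0.$$
For (ii), apply Lemma A1(a) to $q$ with $\kappa=\tau^2/4$. If $e$ lies in the resulting subspace and $w\in\mathrm{span}(u,e)$, then $\mathrm{MMD}(w)=2\sup_\omega\mathbb E[q_e\,\omega(w^\top X)]\le2\|q_e\|\le\tau$. ∎

## B LEMMAS FOR SECTION 3

For a function $h(X)$ with $|h|\le1$ and $a:=\mathbb E[Vh]\in[-\frac12,\frac12]$, the function $p=(1-Vh)/(1-a)$ is a density with respect to $P$. Since $V^2=1$, any two such densities satisfy
$$\langle p,p'\rangle=1+\frac{\langle h,h'\rangle-aa'}{(1-a)(1-a')}.\tag{4}$$

The first lemma shows that a constraint keeps many predictors.

**Lemma A3.** *Let $\xi,\xi'$ be independent with law $\pi$. For each $\xi$, let $w_\xi\in\mathbb S$ and let $Q_\xi$ have density $p_\xi$ with respect to $P$. Suppose that*
$$Q_\xi^N(w_\xi\in\mathcal C)\ge1-\alpha',\qquad\mathbb E\langle p_\xi,p_{\xi'}\rangle^N\le1+\delta^2,\qquad N\,\mathbb E\log\|p_\xi\|^2\le J.$$
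*Then $\pi\{\xi:w_\xi\in\mathcal C\}\ge\delta^2\exp(-J/\delta)$ with $P^N$-probability at least $1-\alpha'-3\delta$.*

*Proof.* Let $F$ be the event that the conclusion fails, and let $\bar Q=\int Q_\xi^N\,d\pi$. The second hypothesis says $\chi^2(\bar Q\|P^N)\le\delta^2$, so $P^N(F)\le\bar Q(F)+\delta$.

Since $\log\|p_\xi\|^2\ge0$, Markov's inequality shows that $U=\{\xi:\|p_\xi\|^{2N}\le\exp(J/\delta)\}$ has $\pi(U)\ge1-\delta$. By Cauchy–Schwarz under $\pi\otimes P^N$,
$$\int_UQ_\xi^N(F,\ w_\xi\in\mathcal C)\,d\pi\le\Big(\exp(J/\delta)\,\mathbb E_{P^N}\big[1_F\,\pi\{\xi:w_\xi\in\mathcal C\}\big]\Big)^{1/2}\le\delta.$$
Hence $\bar Q(F)\le\alpha'+2\delta$. ∎

Next we describe the empirical risk. For $i\le n$, let $r_i=y_i-\sigma(s_i)$, and define
$$g=\frac1n\sum_{i\le n}r_ix_i,\qquad G=\frac1{|r|}\sum_{i\le n}r_iz_i,\qquad B(w)=\hat R(w)-\hat R(u)+g^\top(w-u).$$
The $z_i$ are independent of $(s,r)$, so $G\sim\gamma$. Also $|r_i|\le1$, $\mathbb E[r_i\mid s_i]=0$ and $\mathbb Er_i^2=\mu$.

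**Lemma A4.** *If $d\ge C$ and $n\ge Cd$, each of the following holds with probability at least $1-\delta$.*

*(a) $c|w-u|^2\le B(w)\le C|w-u|^2$ for all $w\in\mathbb S$.*

*(b) $\sqrt d/2\le|G|\le2\sqrt d$ and $|g/\mu-G/\sqrt{\mu n}|\le C/\sqrt n$. In particular, $c\sqrt{d/n}\le|g|\le C\sqrt{d/n}$.*

*(c) For a given $t>0$, $|B(w)-\frac\mu2|w-u|^2|\le Ct^2\sqrt{d/n}$ for all $w\in\mathbb S$ with $|w-u|\le t$.*

*Proof.* Let $\psi(s)=\log(1+e^s)$ and $D(s,x)=\psi(s+x)-\psi(s)-\sigma(s)x$. Then $B(w)=\frac1n\sum_iD(s_i,(w-u)^\top x_i)$.

(a) The upper bound follows from $D(s,x)\le x^2/8$ and the bounded operator norm of the sample covariance. For the lower bound, $D(s,x)\ge c\min(x^2,1)$ when $|s|\le1$. The sets $\{x:|u^\top x|\le1,\ |a^\top x|\ge1/2\}$, $a\in\mathbb S$, have probability at least $0.29$ and form a class of VC dimension $O(d)$. By the VC inequality, all of them contain a quarter of the sample. Take $a$ parallel to $w-u$ and use $|w-u|\le2$.

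(b) We have $g=(u^\top g)u+(|r|/n)G$. Chebyshev's inequality gives the bounds on $|G|$, together with $|u^\top g|\le C/\sqrt n$ and $\big||r|-\sqrt{\mu n}\big|\le C$.

(c) By (2), $\mathbb EB(w)=\frac\mu2|w-u|^2$. For $|a|,|a'|\le t$,
$$|D(S,a^\top X)-D(S,a'^\top X)|\le\tfrac14\big(|a^\top X|+|a'^\top X|\big)\,|(a-a')^\top X|,$$
which has subexponential norm at most $Ct|a-a'|$. Chain from $a=0$ through $2^{-j}t$-nets of size at most $(3\cdot2^j)^d$. Bernstein's inequality bounds the expected supremum of the centered process by
$$Ct^2\sum_{j\ge1}2^{-j}\big(\sqrt{jd/n}+jd/n\big)\le Ct^2\sqrt{d/n}.$$
Markov's inequality finishes the proof. ∎

The last lemma shows that $G$ lies near any large set chosen from the auxiliary sample, even though both depend on the same inputs.

**Lemma A5.** *Let $n\ge Cd$, let $E$ be a fixed subspace of codimension at most $H$, and let $A\subseteq E$ be determined by $\mathcal A$ and independent randomness. Outside an event of probability $\delta$,*
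$$\gamma_E(A)\ge\exp(-H)\quad\Longrightarrow\quad\mathrm{dist}(G,A)^2\le C(1+H+d^2/n).$$

*Proof.* We use the inequality of Talagrand (1996): $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$ for a standard Gaussian measure $\gamma$ and any probability measure $\nu$. Let $\nu_{\mathcal A}$ be the law of $G$ given $\mathcal A$. We first show that
$$\mathbb EW_2^2(\nu_{\mathcal A},\gamma)\le C(1+d^2/n).\tag{5}$$

Put $\varepsilon^2=d/n$ and $G'=\sqrt{1-\varepsilon^2}\,G+\varepsilon G''$, with $G''\sim\gamma$ independent of everything else. Then $\mathbb E|G-G'|^2\le2d^2/n$. Let $\nu'_{\mathcal A}$ be the conditional law of $G'$.

Given $\mathcal A$, the law of $r$ depends only on $s$. Let $r'$ be a conditionally independent copy, and put $\rho=r^\top r'/(|r||r'|)$. The density $d\nu'_{\mathcal A}/d\gamma$ at $x$ is the average over $r$ of the product of Mehler kernels
$$\prod_{l=1}^{d-1}\sum_{j\ge0}(1-\varepsilon^2)^{j/2}H_j(G_l)H_j(x_l).$$
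Given $(s,r,r')$, the vectors $G$ formed from $r$ and $r'$ are standard Gaussian with cross-covariance $\rho I$. Integrating the squared density over $x$ and the $z_i$ therefore gives
$$\mathbb E\big[1+\chi^2(\nu'_{\mathcal A}\|\gamma)\big]=\mathbb E\big(1-(1-\varepsilon^2)\rho\big)^{-(d-1)}.$$

The products $r_ir_i'$ are independent, centered and bounded by one. By Hoeffding's inequality, with probability $1-4\exp(-cn)$ we have $|r|^2,|r'|^2\ge\mu n/2$ and $|r^\top r'|\le\mu n/4$. On this event the integrand is at most $\exp(4d|r^\top r'|/(\mu n))$, whose mean is at most $2\exp(8d^2/(\mu^2n))$. Off this event it is at most $(n/d)^d\le\exp(cn)$. Jensen's inequality gives $\mathbb E\,\mathrm{KL}(\nu'_{\mathcal A}\|\gamma)\le C(1+d^2/n)$, and (5) follows.

If $\gamma_E(A)\ge\exp(-H)$, then
$$\mathbb E[\mathrm{dist}(G,A)^2\mid\mathcal A,A]^{1/2}\le W_2\big(\nu_{\mathcal A},\gamma_E(\cdot\mid A)\big)\le W_2(\nu_{\mathcal A},\gamma)+\sqrt H+\sqrt{2H}.$$
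The middle term on the right comes from projecting onto $E$, and the last from Talagrand's inequality in $E$. Apply (5) and Markov's inequality. ∎

## C PROOFS FOR SECTION 4.1

*Proof of Proposition 2.* Apply Lemma A1(a) to $q$ with $\kappa=\delta^2d/(64N)$. The resulting subspace $E$ has codimension at most $64N/(\delta^2d)\le d/4$.

Let $\pi=\gamma_E$ and $t=(\mu n)^{-1/2}$. For $\xi\in E\setminus\{0\}$, put
$$e=\xi/|\xi|,\qquad w_\xi=\frac{u+t\xi}{|u+t\xi|},$$
and let $Q_\xi=Q_e$ be given by (3). Validity gives $Q_\xi^N(w_\xi\in\mathcal C)\ge1-\alpha$.

In (4) we have $h=q_e$ and $a=\|q_e\|^2\in[0,\frac12]$. Hence $\langle p_\xi,p_{\xi'}\rangle\le1+4|\langle q_e,q_{e'}\rangle|$, and Lemma A1(c) gives
$$\mathbb E\langle p_\xi,p_{\xi'}\rangle^N\le(1-\delta^2/2)^{-1/2}\le1+\delta^2.$$
Also $\log\|p_\xi\|^2=-\log(1-\|q_e\|^2)\le2\|q_e\|^2$, so Lemma A1(b) allows $J=4N/d$.

Apply Lemma A3, and then Lemma A5 with $H=CN/d$. With probability at least $1-\alpha-4\delta$, there is a $\xi$ such that
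$$w_\xi\in\mathcal C,\qquad|\xi-G|^2\le C(N/d+d^2/n).$$

Put $\Gamma=\frac dn\big(N/d^2+\sqrt{d/n}\big)$. Normalization is 1-Lipschitz outside the open unit ball, and it moves $u+tG$ by at most $t^2|G|^2/2$. By Lemma A4(b),
$$|w_\xi-u-g/\mu|\le t|\xi-G|+t^2|G|^2/2+C/\sqrt n\le C\sqrt\Gamma.\tag{6}$$
In particular $|w_\xi-u|\le C\sqrt{d/n}$, so Lemma A4(a) gives $\hat R(w_\xi)\le\hat R(u)+Cd/n$.

Take any $w\in\mathbb S$ with $\hat R(w)\le\hat R(w_\xi)$. Then $c|w-u|^2-|g||w-u|\le Cd/n$, so $|w-u|\le C\sqrt{d/n}$. Uniformly at this distance from $u$, Lemma A4(c) gives
$$\hat R(w)-\hat R(u)=\frac\mu2|w-u-g/\mu|^2-\frac{|g|^2}{2\mu}+O\big((d/n)^{3/2}\big).$$
Comparing $w$ with $w_\xi$ and using (6), we obtain $|w-u-g/\mu|^2\le C\Gamma$.

This applies to $\hat w$ and to every $w$ in the statement, so $|w-\hat w|^2\le C\Gamma$. For large $K$ we have $C\Gamma\le|g/\mu|^2/4$, so $|\hat w-u|^2$ is of order $d/n$. Equation (2) gives the remaining claims. ∎

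*Proof of Proposition 3.* Lemma A1(a) gives a subspace of dimension $k\ge d/2$ on which $\|q_e\|^2\le4/d\le1/2$. Draw $e$ uniformly from its unit sphere. Put $t^2=d/n$ and $w_e=\sqrt{1-t^2}\,u+te$. Draw $(X,V)$ from $Q_e$, and draw $Y$ with mean $\sigma(w_e^\top X)$.

We have $\mathrm{KL}(Q_e\|P)\le-\log(1-\|q_e\|^2)\le8/d$. Since $dQ_e/dP\le4$, the conditional law of $Y$ contributes at most $4|w_e-u|^2/8\le d/n$. This proves the divergence bound. It also bounds the mutual information between $e$ and the data by $8N/d+d$.

For a fixed $\tilde w$ and $\varepsilon<1/2$, the set $\{e:|w_e-\tilde w|<\varepsilon t\}$ has diameter at most $2\varepsilon$. Its measure is therefore at most $(2\varepsilon)^{k-1}$. Fano's inequality gives
$$\Pr(|\tilde w-w_e|<\varepsilon t)\le\frac{8N/d+d+\log2}{(k-1)\log(1/(2\varepsilon))}.$$
This is at most $1/2$ for $\varepsilon=\exp(-C(1+N/d^2))$. Some $e$ then has the required property. ∎

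## D PROOFS FOR SECTION 4.2

*Proof of Proposition 4.* On the events of Lemma A4(a,b), every $w\in\mathbb S$ with $\hat R(w)\le\hat R(u)$ satisfies $|w-u|\le1/\lambda_1$, where $\lambda_1=c\sqrt{n/d}$ and $c\le1$. For large $K$, $\lambda_1\ge20$. Put $\lambda_j=3^{j-1}\lambda_1$ for $j\le L$, where $L\le N$ is chosen below.

**The label.** Take $q=\Lambda(S)m(Z)$, with $m$ from Lemma A2 and
$$\Lambda(s)=\exp(-\tfrac12)\,\mathrm{Im}\prod_{j=1}^L\Big(1+\frac i{\sqrt L}\cos\lambda_js\Big).$$
The product has modulus at most $(1+1/L)^{L/2}$, so $|\Lambda|\le1$. Since $\mathbb Em(Z)=0$, the label is admissible.

The frequencies of $\Lambda$ have the form $\sum_j\epsilon_j\lambda_j$ with $\epsilon_j\in\{-1,0,1\}$. They are distinct multiples of $\lambda_1$. The coefficients are real, equal $c_0=\exp(-\frac12)/(2\sqrt L)$ at $\pm\lambda_j$, and never exceed $c_0$ in absolute value. So for $|x-\lambda_j|\le2$,
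$$\hat\Lambda(x):=\mathbb E[\Lambda(S)\exp(ixS)]\ge c_0\Big(\exp(-2)-2\sum_{l\ge1}\exp\big(-\tfrac12(20l-2)^2\big)\Big)\ge\frac{c_0}{10}.$$

**The signal.** Define
$$\omega_j(s)=\frac12\int_{\lambda_j-1}^{\lambda_j+1}\cos(xs)\,dx.$$
This function is bounded by one and $\lambda_j$-Lipschitz. Let shell $j$ consist of the vectors $w=u\cos\theta+e\sin\theta$ with $\cos\theta>0$ and $1/3<\lambda_j\sin\theta\le1$.

For such a $w$ and $|x-\lambda_j|\le1$, we have $|x\cos\theta-\lambda_j|\le2$ and $x\sin\theta\in[1/4,3/2]$. Therefore
$$\mathbb E[V\cos(x\,w^\top X)]=\hat\Lambda(x\cos\theta)\,\hat m(x\sin\theta)\ge c/\sqrt{Ld}.$$
Averaging over $x$ gives the same bound for $\mathbb E[V\omega_j(w^\top X)]$.

Write $\hat{\mathbb E}$ for the average over $\mathcal A$. Shell $j$ lies within distance $2/\lambda_j$ of $u$. By symmetrization and contraction,
$$\mathbb E\sup_{w\in\text{shell }j}\big|(\hat{\mathbb E}-\mathbb E)[V\omega_j(w^\top X)]\big|\le C\sqrt{d/N}.$$
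Since $\log L\le d$, McDiarmid's inequality and a union bound give a bound of this order for all $j$ at once, with probability $1-\delta$. If $L\le c_1N/d^2$ for a small enough $c_1$, it follows that
$$\hat{\mathbb E}[V\omega_j(w^\top X)]\ge c/\sqrt{Ld}\quad\text{for all }j\le L\text{ and all }w\text{ in shell }j.\tag{7}$$

Suppose that $\mathcal C$ contains $u$ and meets no shell. Then $\hat w_{\mathcal C}$ lies within $1/\lambda_1$ of $u$ and has $\sin\theta\le1/(3\lambda_L)$, so
$$\mathcal E(\hat w_{\mathcal C})\le\lambda_L^{-2}\le C\,\frac dn\,9^{-L}.\tag{8}$$

**The constraints.** Let $M(w)=\sup_{\omega\in\Omega}\hat{\mathbb E}[V\omega(w^\top X)]$. Since $|\omega|\le1$,
$$|\widehat{\mathrm{MMD}}(w)-2M(w)|\le2|\hat{\mathbb E}V|,$$
and the right side is at most $C/\sqrt N$ with probability $1-\delta$. Under any law in Definition 1, the $v_i$ are uniform signs independent of the scores.

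For (i), take $\Omega=\{\pm\omega_j:j\le L\}$ and $L=\lfloor c_1N/d^2\rfloor$. By Hoeffding's inequality, $\tau=C\sqrt{\log(2L)/N}$ gives a $\delta$-valid constraint. In particular, $u\in\mathcal C$ with probability $1-\delta$. Since $\tau\le C\sqrt{d/N}$, (7) excludes all shells when $c_1$ is small. Now apply (8).

For (ii), use the kernel $\exp(-\lambda_L^2(s-s')^2/2)$. Under any law in Definition 1, $\mathbb EM(w)^2=1/N$, so $\tau=C/\sqrt N$ gives a $\delta$-valid constraint. The Fourier representation of the kernel and Cauchy–Schwarz give
$$M(w)^2=\mathbb E_{x\sim\mathcal N(0,\lambda_L^2)}\big|\hat{\mathbb E}[V\exp(ix\,w^\top X)]\big|^2\ge\frac c{\lambda_L}\,\hat{\mathbb E}[V\omega_j(w^\top X)]^2 .$$
Thus (7) excludes all shells provided that also $L\lambda_L\le c_1N/d$, after decreasing $c_1$ if necessary.

Take the largest $L$ satisfying both conditions. For large $K$, $L=1$ qualifies. If $L+1>c_1N/d^2$, then (8) gives the bound in (i). Otherwise $3(L+1)\lambda_L>c_1N/d$. Since $L\le C\log N$, this gives $\lambda_L^{-2}\le C(d\log N/N)^2$. ∎

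## E PROOFS FOR SECTION 4.3

For $0<\varepsilon\le1/2$, define smoothing in $S$ by
$$T_\varepsilon b(s,z)=\mathbb E\,b\big(\sqrt{1-\varepsilon^2}\,s+\varepsilon S',z\big),\qquad S'\sim\mathcal N(0,1).$$
This operator multiplies the $j$th Hermite component in $S$ by $(1-\varepsilon^2)^{j/2}$. For $0<t\le1/2$, put $w_e=\sqrt{1-t^2}\,u+te$ and $W_e=w_e^\top X$.

**Lemma A6.** *Under the hypotheses of Proposition 5, let $e$ be uniform on the unit sphere of a subspace of dimension $k\ge d/2$.*

*(a) $\mathbb E\big|\mathbb E[T_\varepsilon q\mid W_e]\big|\le4t/\varepsilon$ for each $e$.*

*(b) $\mathbb E_e\mathbb E\big|\mathbb E[q-T_\varepsilon q\mid W_e]\big|\le2\varepsilon/t$.*

*(c) If $|b|\le2$ and $\mathbb E[b\mid S]=0$, then $\mathbb E_eP(|b_e|>1)\le2N^{-3}$.*

*Proof.* Let $e'$ be an independent copy of $e$, and let $\rho=e^\top e'$.

(a) The function $F=T_\varepsilon q$ is bounded by one, is $1/\varepsilon$-Lipschitz in $s$, and satisfies $\mathbb E[F\mid S]=0$. Let $|\phi|\le1$. Replacing $F(S,Z)$ by $F(W_e,Z)$ changes $\mathbb E[\phi(W_e)F(S,Z)]$ by at most $2t/\varepsilon$.

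The KL divergence of $(W_e,Z)$ from $(S,Z)$ is $-\frac12\log(1-t^2)\le t^2$. Since $\mathbb E[\phi(S)F(S,Z)]=0$, Pinsker's inequality gives $|\mathbb E[\phi(W_e)F(W_e,Z)]|\le2t$. Take the supremum over $\phi$.

(b) Let $\phi_e(W_e)$ be the sign of the conditional expectation, and put $\Psi(X)=\mathbb E_e\phi_e(W_e)$. Since $0\preceq T_\varepsilon\preceq I$, the quantity to be bounded is
$$\langle(I-T_\varepsilon)q,\Psi\rangle\le\langle\Psi,(I-T_\varepsilon)\Psi\rangle^{1/2}.$$
Let $\Phi(x)=\mathbb E[\phi_e(U)\phi_{e'}(U')]$ for standard normals $U,U'$ with correlation $x$. Then $\langle\Psi,(I-T_\varepsilon)\Psi\rangle=\mathbb E_{e,e'}[\Phi(x_1)-\Phi(x_2)]$, where
$$x_1=1-t^2+t^2\rho,\qquad x_2=(1-t^2)\sqrt{1-\varepsilon^2}+t^2\rho.$$
For $0\le x<1$, the Hermite expansion gives $|\Phi'(x)|\le\max_jjx^{j-1}\le1/(1-x)$. Also $x_2\ge0$ and $0\le x_1-x_2\le\varepsilon^2$. Hence
$$\langle\Psi,(I-T_\varepsilon)\Psi\rangle\le\frac{\varepsilon^2}{t^2}\,\mathbb E\frac1{1-\rho}=\frac{\varepsilon^2}{t^2}\cdot\frac{k-2}{k-3}\le\frac{2\varepsilon^2}{t^2}.$$

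(c) Fix $s$ with $\mathbb Eb(s,Z)=0$. Let $I_e=\{x:b_e(s,x)>1\}$, let $\Psi(Z)=\mathbb E_e1\{e^\top Z\in I_e\}$, and let $\beta=\mathbb E\Psi$. Then
$$\beta\le\mathbb E[b(s,Z)\Psi(Z)]\le2\sqrt{\mathrm{Var}\,\Psi},$$
so $\mathbb E\Psi^2\ge\frac54\beta^2$.

Gaussian hypercontractivity (Nelson, 1973) implies that standard normals with correlation $\rho$ satisfy
$$\Pr(U\in I,\ U'\in I')\le\big(\Pr(U\in I)\Pr(U'\in I')\big)^{1/(1+|\rho|)}.$$
Put $\rho_0=d^{-1/3}$. Using Jensen's inequality and $\Pr(|\rho|>\rho_0)\le2\exp(-k\rho_0^2/2)$, we get
$$\mathbb E\Psi^2\le\beta^{2(1-\rho_0)}+2\exp(-d^{1/3}/4).$$
Suppose that $\beta\ge N^{-3}\ge\exp(-3d^{1/3}/K)$. For large $K$, the first term is at most $\frac98\beta^2$ and the second is less than $\frac18\beta^2$, a contradiction. Apply the same argument to $-b$ and integrate over $s$. ∎

*Proof of Proposition 5.* Let $\eta\le\delta/4$ be a small constant depending only on $\delta$.

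**Choosing a scale.** Put $L=\lceil N/(\eta^3d^2)\rceil$ and $q^{(l)}=T_{N^{-4l}}\,q$. Each Hermite multiplier lies in $[0,1]$ and is nondecreasing in $l$. Therefore
$$\sum_{l\ge1}\|q^{(l+1)}-q^{(l)}\|^2\le\|q\|^2\le1.$$
Choose $l\le L$ such that $b=q^{(l+1)}-q^{(l)}$ has $\|b\|^2\le1/L$, and set $t=N^{-4l-2}$. Two applications of Lemma A1(a) give a subspace $E$ of codimension at most $2\eta d$ on which
$$\|b_e\|^2\le\eta^2d/N,\qquad\|q_e\|^2\le1/(\eta d).$$

**Weighting at that scale.** Let $h_e$ be $b_e$ clipped to $[-1,1]$, and let $Q_e$ now have density $p_e=(1-Vh_e)/(1-a_e)$. Here $a_e=\langle q_e,h_e\rangle$, so $|a_e|\le\sqrt{\eta/N}$. Define
$$\beta_e=\mathbb E|b_e-h_e|,\qquad\zeta_e=\mathbb E\big|\mathbb E[q-h_e\mid W_e]\big|.$$
We have
$$q-h_e=q^{(l)}+(q-q^{(l+1)})+(b-h_e),\qquad\mathbb E[b\mid W_e]=\mathbb E[b_e\mid W_e].$$
The three parts of Lemma A6 bound the three terms and give $\mathbb E_e(\zeta_e+\beta_e)\le7N^{-2}$. Call $e$ *good* if $\zeta_e+\beta_e\le N^{-3/2}$. The other directions have measure at most $7N^{-1/2}$.

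For a good $e$, $\mathbb E_{Q_e}|\mathbb E_{Q_e}[V\mid W_e]|\le2\zeta_e$. By randomly flipping the more likely value of $V$ given $W_e$, we can make $V$ uniform and independent of $W_e$ with total flip probability at most $\zeta_e$. Validity applies to the modified law, so
$$Q_e^N(w_e\in\mathcal C)\ge1-\alpha-N^{-1/2}.$$

Let $\pi$ be $\gamma_E$ conditioned on $e=\xi/|\xi|$ being good, and set $w_\xi=w_e$ and $Q_\xi=Q_e$. For good $e,e'$, we have $|\langle h_e,h_{e'}\rangle-\langle b_e,b_{e'}\rangle|\le3N^{-3/2}$. By (4) and Lemma A1(c),
$$\mathbb E_{\pi\otimes\pi}\langle p_e,p_{e'}\rangle^N\le\frac{\exp(12N^{-1/2}+4\eta)}{(1-7N^{-1/2})^2\sqrt{1-32\eta^2}}\le1+\delta^2$$
for small $\eta$ and large $K$. Also $N\log\|p_e\|^2\le4N\|h_e\|^2\le4\eta^2d$.

By Lemma A3, with probability at least $1-\alpha-4\delta$, the set $A=\{\xi\in E\setminus\{0\}:w_\xi\in\mathcal C\}$ satisfies
$$\gamma_E(A)\ge\tfrac12\delta^2\exp(-4\eta^2d/\delta)\ge\exp(-2\eta d).$$

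**Locating the minimizer.** Apply Lemma A5 with $H=2\eta d$. Its constant does not depend on $\eta$. So for small $\eta$ and large $K$, there is a $\xi\in A$ with $|\xi-G|\le\sqrt d/4\le|G|/2$. Its direction satisfies $e^\top G\ge|G|/2\ge\sqrt d/4$.

By Lemma A4(a,b), and because $t\le N^{-6}$,
$$\hat R(w_e)-\hat R(u)\le-ct\sqrt{d/n}+Ct^2\le-\tfrac c2t\sqrt{d/n}.$$
On the other hand, $B\ge0$ gives
$$\hat R(\hat w_{\mathcal C})-\hat R(u)\ge-C\sqrt{d/n}\;|\hat w_{\mathcal C}-u|.$$
Since $w_e\in\mathcal C$, these inequalities imply $|\hat w_{\mathcal C}-u|\ge ct\ge cN^{-4L-2}$. Finally $L\le CN/d^2$, and (2) gives the claim. ∎
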